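\documentclass{article}
\usepackage{amssymb,amsmath,natbib,amsthm}
\bibpunct{(}{)}{;}{a}{,}{,}

\title{A Single Convex Penalty for Any Family of Nonexpansive Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Id{\mathrm{Id}}
\def\prox{\mathrm{Prox}}
\def\df{\mathrm{df}}
\def\supp{\mathrm{Supp}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\maketitle

\begin{abstract}
Structured sparsity combines a combinatorial choice, paid for by a code length, with a continuous regularization. We show that a single convex penalty can always do both. Given any countable family of $1$-Lipschitz estimators of a Gaussian mean and any code for this family, there is a convex penalty whose risk, at every signal, is at most a universal constant times the smallest sum of a risk and a code length. Convex regularization is therefore closed under model selection, and no nonexpansive denoiser, variational or not, improves on it by more than a constant factor. The second statement fails for every Lipschitz constant larger than one. The proof introduces the \emph{transport complexity} of a prior, which characterizes up to constants the risk bounds that convex penalties can attain. The guarantees extend to regression with arbitrary fixed designs and with Gaussian designs.
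\end{abstract}

\section{Introduction}

Much of the work on \emph{structured sparsity} is concerned with turning discrete prior knowledge about a model into a convex regularizer.

The available constructions include norms built on groups of variables \citep{yuan,jacob}, on submodular functions \citep{bach} and on sets of atoms \citep{chandra}. Non-convex methods work with the discrete description directly \citep{baraniuk,huang}. \citet{ob} unified many of the convex constructions. They start from the penalty
\begin{equation}
\label{eq:pen}
w\mapsto \mu\,F(\supp(w))+\nu\,\|w\|_p^p ,
\end{equation}
in which a set-function $F$ prices the support and an $\ell_p$-norm controls the coefficients, and they compute its tightest positively homogeneous convex lower bound, a multiple of a norm $\Omega_p^F$. Their statistical analysis covers submodular functions. They leave open what can be guaranteed for other functions, when a structured prior can hurt, and how convex estimators compare with an oracle.

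The penalty \eqref{eq:pen} is modeled on a two-part code \citep{rissanen}: it pays $F(A)$ to name a support $A$, and then applies a convex estimator on $A$. This suggests a general question. Suppose that estimators $f_1,f_2,\dots$ are given, and that naming $f_j$ costs $L_j$. Is there \emph{one} convex penalty which does as well as each $f_j$, up to the cost $L_j$? We prove that the answer is positive, up to a universal constant, whenever the $f_j$ are nonexpansive. This class contains all convex penalized least-squares estimators, and also their compositions, non-symmetric linear smoothers of norm at most one, and $1$-Lipschitz neural networks.

Three lines of work are closest to this result. First, model selection and aggregation give inequalities of the same form for projections and affine estimators \citep{bbm,leung,dalalyan}, and \citet{bellec} study selection among Lipschitz estimators. The procedures obtained are not convex penalized least squares. Second, several authors ask for the best convex regularizer for a given problem. \citet{traonmilin} use criteria based on restricted isometry constants, for which they prove the optimality of the $\ell_1$ and nuclear norms, and \citet{leong} use a likelihood criterion. \citet{celentano} show that symmetric convex penalties in general miss the exact Bayes risk in proportional asymptotics; see \citet{tan} for other designs. Their bounds are expressed through the Bayes risk of the best proximal operator, which we determine up to constants for every finitely supported prior. Third, plug-and-play methods in imaging replace proximal operators by nonexpansive denoisers \citep{pesquet}, which usually derive from no penalty because their Jacobians are not symmetric \citep{reehorst}. \citet{goujon} found learned convex regularizers to be competitive with such denoisers in experiments. For \emph{linear} estimators, \citet{cohen} showed that asymmetry never lowers the risk. We know of no earlier nonlinear counterpart of this fact.

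Section~\ref{sec:main} states the main theorem. Section~\ref{sec:prior} associates a convex penalty and a complexity with each prior, and Section~\ref{sec:lower} bounds this complexity by the risks and code lengths of nonexpansive estimators. Section~\ref{sec:char} deduces a characterization of attainable risks, and the main theorem. We treat linear regression in Section~\ref{sec:reg} and the limits of the result in Section~\ref{sec:limits}. Our results concern statistical performance: we do not claim that the final penalty can be evaluated in polynomial time.

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $Z$ for a standard Gaussian vector of $\RR^d$ and $\varphi$ for its density. A \emph{convex penalty} is a proper closed convex function $\Omega:\RR^d\to\RR\cup\{+\infty\}$, and $\prox_\Omega(y)$ is the minimizer of $v\mapsto\frac12\|y-v\|^2+\Omega(v)$. A map $f:\RR^d\to\RR^d$ is \emph{nonexpansive} if it is $1$-Lipschitz, and \emph{monotone} if $(f(x)-f(y))^\top(x-y)\geq0$ for all $x,y$. If $f$ is nonexpansive then $\Id-f$ is monotone. The Jacobian of a Lipschitz map $f$, defined almost everywhere, is denoted $\nabla f$.

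\section{Penalties and convex surrogates}
\label{sec:main}

We observe $y=w+Z$, where $w\in\RR^d$ is unknown. Any known noise level reduces to this one by rescaling. The \emph{risk} and the \emph{degrees of freedom} of a Lipschitz estimator $f$ are
$$R(f,w)=\EE\|f(w+Z)-w\|^2,\qquad \df(f,w)=\EE\,Z^\top f(w+Z)=\EE\,\dive f(w+Z).$$
By a theorem of \citet{moreau}, a map $P$ is the proximal operator of a convex penalty if and only if it is nonexpansive and is the gradient of a convex function. In that case $\Id-P$ has the same two properties. In particular $\df(P,w)\geq0$.

The tightest convex lower bound of a penalty need not inherit its statistical properties.

\begin{example}[Pairs]
\label{ex:pairs}
Let $d\geq2$, $F(A)=2\log d$ if $1\leq|A|\leq2$, and $F(A)=\infty$ if $|A|>2$. For $p>1$ and $\frac1p+\frac1q=1$, the dual unit ball of $\Omega^F_p$ is defined by $|s_i|^q+|s_k|^q\leq2\log d$ for all $i\neq k$. Maximizing $s_1$ over it forces all other coordinates to vanish, so that for any $\lambda\geq0$ the function $\lambda\Omega_p^F$ has a single subgradient $s$ at $w=1_{\{1\}}$. When $\tau\to\infty$, the estimation error at $\tau w$ therefore tends to $Z-s$, and the risk is asymptotically at least $d$. Selecting a pair has risk $O(\log d)$. For $p=2$ this is a known defect of the $k$-support norm \citep[see, e.g.,][]{traonmilin}.
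\end{example}

We therefore ask of a convex surrogate that it reproduce the risk bound of a two-part code.

\begin{theorem}[Convex surrogate of a two-part code]
\label{thm:main}
Let $(f_j)$ be a finite or countable family of nonexpansive maps of $\RR^d$, and let $(L_j)$ be real numbers with $\sum_je^{-L_j}\leq1$. There is a convex penalty $\Omega$ such that, for all $w\in\RR^d$,
\begin{equation}
\label{eq:main}
R(\prox_\Omega,w)+\df(\prox_\Omega,w)\;\leq\; B(w):=616\,\inf_j\big\{R(f_j,w)+L_j\big\}.
\end{equation}
\end{theorem}

The penalty depends on the family and on the code, but not on $w$ or on the data. The bound has no additive remainder and no dependence on $d$. We have not tried to optimize the constant.

\subsection{Special cases}

\paragraph{A single estimator.}
With one map $f$ and $L=0$, we obtain $R(\prox_\Omega,w)\leq616\,R(f,w)$ for all $w$. Over any set of signals and under any prior, the best nonexpansive estimator and the best convex penalty thus have comparable risks. Every lower bound proved for all convex penalties applies, up to this constant, to all nonexpansive denoisers.

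\paragraph{Combinatorial penalties.}
Let $F$ be a set-function with $F(\varnothing)=0$ and $\sum_{A\neq\varnothing}e^{-F(A)}\leq1$, and let $(p_k,\nu_k)_{k\geq1}$ be a list of exponents $p_k\geq 1$ and weights $\nu_k\geq0$. For $F(A)<\infty$, let $f_{A,k}(y)$ minimize $\frac12\|y-v\|^2+\nu_k\|v\|_{p_k}^{p_k}$ over vectors supported in $A$, and set $L_{A,k}=F(A)+\log(2k(k+1))$. Then one convex penalty competes with the best support and the best continuous regularization on that support, at the price set by $F$. Neither submodularity nor monotonicity of $F$ is needed.

\paragraph{Protection against a wrong prior.}
Any reference estimator, for instance the Lasso or $\prox_{\lambda\Omega_p^F}$, can be added to a family with code length $\log2$, if the other lengths are increased by $\log 2$. A structured prior can therefore always be built into a convex penalty in such a way that, when the prior is wrong, the risk is at most $616$ times that of the reference, plus a constant.

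\paragraph{A universal penalty.}
Take all nonexpansive maps that can be described in a fixed prefix-free binary language, and let $L_j$ be $\log2$ times the length of the description. One convex penalty then competes with all of them, each at the price of its description.

\section{The penalty associated with a prior}
\label{sec:prior}

In this section and the next, $\pi$ is a probability measure giving masses $\pi_i>0$ to finitely many points $w_1,\dots,w_m$ of $\RR^d$. We couple $\pi$ with the law of the noise by entropic optimal transport \citep{leonard,cuturi}, and read a penalty off the dual potential.

\subsection{Definition and latent representation}

For $c\in\RR^m$, let
\begin{equation}
\label{eq:g}
g(s)=2\log\sum_{i=1}^m e^{(w_i^\top s-c_i)/2},\qquad p_i(s)=e^{(w_i^\top s-c_i-g(s))/2}.
\end{equation}
The $p_i(s)$ sum to one, $g$ is convex with a bounded Hessian, and $\nabla g(s)=\sum_ip_i(s)w_i$. We choose $c$ to minimize $\EE\,g(Z)+\sum_i\pi_ic_i$. This objective is unchanged when a constant is added to all the $c_i$, is strictly convex in the other directions, and is at least $\sum_i\pi_i(c_i-\min_kc_k)$. A minimizer thus exists and is unique up to an additive constant. It satisfies
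\begin{equation}
\label{eq:marg}
\EE\,p_i(Z)=\pi_i\qquad\text{for all }i.
\end{equation}

\begin{definition}[Penalty of a prior]
We set $\Omega_\pi=2g^*$, where $g^*$ is the Fenchel conjugate of $g$. Explicitly,
$$\Omega_\pi(w)=2\min\Big\{\sum_i\alpha_i(c_i+2\log\alpha_i)\;:\;\alpha\in\RR_+^m,\ \sum_i\alpha_i=1,\ \sum_i\alpha_iw_i=w\Big\}.$$
\end{definition}

As with the latent group Lasso, $w$ is charged for its cheapest decomposition. Here the costs $c_i$ are calibrated, by \eqref{eq:marg}, so that pure noise selects each atom with its prior probability.

\subsection{Transport complexity}

By \eqref{eq:marg}, $q_i=p_i\varphi/\pi_i$ is a probability density. The Hessian of $-\log q_i$ is $\Id+\frac12\nabla^2g$, which lies between $\Id$ and a multiple of $\Id$. Let $T_i$ be the Brenier map from $\varphi$ to $q_i$, that is, the gradient of a convex function such that $T_i(Z)$ has density $q_i$.

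We use the contraction theorem of \citet{caffarelli} in the following form \citep[see][]{chewi}: for smooth densities $e^{-U_0}$ and $e^{-U_1}$ on $\RR^d$ with $\nabla^2U_0\preceq\alpha\,\Id$ and $\nabla^2U_1\succeq\beta\,\Id$, where $\alpha,\beta>0$, the Brenier map from the first to the second is $\sqrt{\alpha/\beta}$-Lipschitz. Applied in both directions, it shows that $T_i$ is a bi-Lipschitz bijection. Its Jacobian is symmetric and, for some $\kappa>0$ and almost every $z$,
\begin{equation}
\label{eq:ma}
\kappa\,\Id\preceq\nabla T_i(z)\preceq\Id,\qquad
\pi_i\,\varphi(z)=p_i(T_i(z))\,\varphi(T_i(z))\det\nabla T_i(z).
\end{equation}

Draw an index $I$ with law $(\pi_i)$, independently of $Z$, and set
$$W=w_I,\qquad S=T_I(Z),\qquad a=Z-S,\qquad M=\nabla T_I(Z).$$
Since $\sum_i\pi_iq_i=\varphi$, the vector $S$ is standard Gaussian, and $\PP(I=i\mid S)=p_i(S)$.

\begin{definition}[Transport complexity]
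The \emph{transport complexity} of $\pi$ is $D(\pi)=\EE\|a\|^2$.
\end{definition}

It measures how far an independent noise must be moved to become optimally coupled with the signal. The second part of the next lemma expresses it, within a factor $2$, without reference to the maps $T_i$.

\begin{lemma}
\label{lem:half}
We have $\EE\,a^\top Z=\frac12D(\pi)$. Moreover, $\frac12D(\pi)\leq\EE\big\|\EE[S\mid W]\big\|^2\leq D(\pi)$.
\end{lemma}
\begin{proof}
Since $\EE\|S\|^2=\EE\|Z\|^2=d$, we have $D(\pi)=2d-2\,\EE\,S^\top Z=2\,\EE\,a^\top Z$. The upper bound follows from $\EE[S\mid W]=-\EE[a\mid W]$. The Gaussian Poincar\'e inequality, applied conditionally on $W$, and Gaussian integration by parts give
$$d-\EE\big\|\EE[S\mid W]\big\|^2\leq\EE\tr M^2\leq\EE\tr M=\EE\,S^\top Z=d-\tfrac12D(\pi).\qedhere$$
\end{proof}

\begin{proposition}[Upper bound]
\label{prop:upper}
For $P=\prox_{\Omega_\pi}$,
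$$\sum_i\pi_i\big(R(P,w_i)+\df(P,w_i)\big)\leq14\,D(\pi).$$
\end{proposition}
\begin{proof}
Write $D=D(\pi)$ and $e=P(W+Z)-W$. The left-hand side equals $\EE\|e\|^2+\EE\,Z^\top e$. Define
$$\widehat S=\tfrac12(\Id-P)(W+Z)=\tfrac12(Z-e),\qquad \xi=\tfrac12(\nabla g(S)-W).$$
The optimality condition for $P$ reads $\widehat S\in\partial g^*(W+e)$, that is, $\nabla g(\widehat S)=W+e$. Since $\nabla g$ is monotone, $(2\xi-e)^\top(S-\widehat S)\geq0$. Furthermore $\nabla g(S)=\EE[W\mid S]$, so that $\EE\,\xi^\top S=0$. Hence
\begin{equation}
\label{eq:mono}
\EE\,e^\top(S-\widehat S)\leq-2\,\EE\,\xi^\top\widehat S .
\end{equation}

Let $N\succeq0$ be the Jacobian of $\widehat S$ with respect to $Z$. Given $I=i$, $\widehat S$ is also a Lipschitz function of $S$, with Jacobian $NM^{-1}$, and $-\nabla\log q_i(S)=S+\xi$. We integrate by parts under $q_i$, use $M^{-1}\succeq\Id$, and integrate by parts under $\varphi$:
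$$\EE\,(S+\xi)^\top\widehat S=\EE\tr(NM^{-1})\geq\EE\tr N=\EE\,Z^\top\widehat S.$$
By Lemma~\ref{lem:half}, this gives $\EE\,\xi^\top\widehat S\geq\EE\,a^\top\widehat S=\frac14D-\frac12\EE\,a^\top e$. Inserting this bound and $S-\widehat S=\frac12(Z+e)-a$ in \eqref{eq:mono}, we get
$$\EE\|e\|^2+\EE\,Z^\top e\;\leq\;4\,\EE\,a^\top e-D\;\leq\;4\sqrt{D\,\EE\|e\|^2}-D.$$
As $\EE\,Z^\top e\geq0$, it follows that $(\EE\|e\|^2)^{1/2}\leq(2+\sqrt3)\sqrt D$. The right-hand side is then at most $(7+4\sqrt3)D\leq14D$.
\end{proof}

\section{A lower bound for nonexpansive estimators}
\label{sec:lower}

We now show that nonexpansive estimators cannot do much better than $D(\pi)$, even if an oracle chooses the estimator as a function of the signal and pays for its choice.

\begin{proposition}[Lower bound]
\label{prop:lower}
Let $(f_j)$ and $(L_j)$ be as in Theorem~\ref{thm:main}. For any assignment $i\mapsto j(i)$,
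$$D(\pi)\leq\sum_i\pi_i\big(44\,R(f_{j(i)},w_i)+22\,L_{j(i)}\big).$$
\end{proposition}

The proof is a volume comparison. The functions $p_i$ form a soft partition of Gaussian space. We move each cell halfway towards the residuals of its estimator. Nonexpansiveness keeps the cells assigned to one estimator nearly disjoint, so that their total mass remains bounded. On the other hand, if $D(\pi)$ were much larger than the risk, the cells would gain mass. The computation of this gain follows the Jacobian method of \citet{mccann} and \citet{talagrand}.

Near-disjointness is expressed by the following lemma. For $\theta=0$ it is an inequality on the column sums of reciprocal matrices, known in the study of pairwise comparisons \citep{stein}.

\begin{lemma}
\label{lem:disjoint}
Let $J\subset\{1,\dots,m\}$ and $\theta\geq0$, and let $s_i,r_i\in\RR^d$, $i\in J$, satisfy
$$(w_i-w_k)^\top(s_i-s_k)\leq2\theta\,\|r_i-r_k\|^2\qquad\text{for all }i,k\in J.$$
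Then $\sum_{i\in J}p_i(s_i)\,e^{-\theta\|r_i\|^2}\leq1$.
\end{lemma}
\begin{proof}
Let $u_i=p_i(s_i)e^{-\theta\|r_i\|^2}$. By \eqref{eq:g} and the assumption,
$$p_k(s_i)\,p_i(s_k)=p_i(s_i)\,p_k(s_k)\,e^{-(w_i-w_k)^\top(s_i-s_k)/2}\geq u_iu_k\,e^{2\theta r_i^\top r_k}.$$
We use successively $\sum_{k\in J}p_k(s_i)\leq1$, the arithmetic-geometric mean inequality on the terms $(i,k)$ and $(k,i)$, the bound above, and $e^x\geq1+x$:
\begin{align*}
\sum_iu_i&\geq\sum_{i,k}u_i\,p_k(s_i)\geq\sum_{i,k}\sqrt{u_iu_k\,p_k(s_i)\,p_i(s_k)}\\
&\geq\sum_{i,k}u_iu_k\,e^{\theta r_i^\top r_k}\geq\Big(\sum_iu_i\Big)^2+\theta\Big\|\sum_iu_ir_i\Big\|^2,
\end{align*}
where all indices range over $J$. Hence $\sum_iu_i\leq1$.
\end{proof}

The risk of an estimator does not control its Jacobian. A preliminary smoothing remedies this.

\begin{lemma}
\label{lem:smooth}
Let $f$ be nonexpansive, $\lambda=1/\sqrt2$, and $\bar f(y)=\EE f(y+\lambda Z)$. Then $\bar f$ is nonexpansive and, for any $w$, the map $h(z)=(\bar f(w+\lambda z)-w)/\lambda$ is nonexpansive and satisfies
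$$\EE\|h(Z)\|^2+\EE\|\nabla h(Z)\|_{\rm F}^2\leq2R(f,w).$$
\end{lemma}
\begin{proof}
The Lipschitz bounds are immediate. Write $f(w+z)-w=\sum_{k\geq0}\psi_k(z)$, where $\psi_k$ is the component of degree $k$ in the Hermite expansion. Since $2\lambda^2=1$, Mehler's formula gives $h=\sum_k\lambda^{k-1}\psi_k$. The left-hand side thus equals $2\sum_k(k+1)2^{-k}\,\EE\|\psi_k(Z)\|^2$. It remains to note that $(k+1)2^{-k}\leq1$ and $\sum_k\EE\|\psi_k(Z)\|^2=R(f,w)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $h_i$ be the map given by Lemma~\ref{lem:smooth} for $f_{j(i)}$ and $w_i$. Set $\theta=\lambda/4$ and
$$H_i(z)=\tfrac12\big(T_i(z)+z-h_i(z)\big).$$
Since $T_i$ is strongly monotone and $\Id-h_i$ is monotone, $H_i$ is Lipschitz and strongly monotone. It is therefore a bi-Lipschitz bijection of $\RR^d$.

\medskip\noindent\emph{Step 1: the displaced cells are nearly disjoint.}
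Fix $x\in\RR^d$, and let $z_i=H_i^{-1}(x)$, $s_i=T_i(z_i)$ and $r_i=z_i-x$. Consider two indices with $j(i)=j(k)$. Write $\Delta w=w_i-w_k$, $\Delta z=z_i-z_k$, $\Delta s=s_i-s_k$ and $\Delta h=h_i(z_i)-h_k(z_k)$. From $H_i(z_i)=H_k(z_k)$ we get $\Delta s=\Delta h-\Delta z$. The nonexpansive map $\bar f_{j(i)}$ sends $w_i+\lambda z_i$ to $w_i+\lambda h_i(z_i)$, and likewise for $k$, so that
$$\|\Delta w+\lambda\Delta h\|^2\leq\|\Delta w+\lambda\Delta z\|^2 .$$
Expanding the squares gives $\Delta w^\top\Delta s\leq\frac\lambda2\|\Delta z\|^2=2\theta\|r_i-r_k\|^2$. We apply Lemma~\ref{lem:disjoint} to each set $\{i:j(i)=j\}$, multiply by $e^{-L_j}$ and sum over $j$:
\begin{equation}
\label{eq:pointwise}
\sum_{i=1}^me^{-L_{j(i)}}\,p_i(T_i(z_i))\,e^{-\theta\|z_i-x\|^2}\leq1 .
\end{equation}

\medskip\noindent\emph{Step 2: integration.}
Define the random variables
$$h=h_I(Z),\qquad Q=\nabla h_I(Z),\qquad L=L_{j(I)},\qquad r=Z-H_I(Z)=\tfrac12(a+h).$$
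Integrate \eqref{eq:pointwise} against $\varphi(x)\,dx$, substitute $x=H_i(z)$ in the $i$th term, and eliminate $p_i(T_i(z))$ with \eqref{eq:ma}. The result is
$$\EE\bigg[\frac{\varphi(Z-r)}{\varphi(S)}\cdot\frac{\det\nabla H_I(Z)}{\det M}\cdot e^{-\theta\|r\|^2-L}\bigg]\leq1 .$$
Both determinants are bounded above and away from zero. Jensen's inequality and $\EE\|S\|^2=\EE\|Z\|^2$ yield
\begin{equation}
\label{eq:jensen}
\EE\,Z^\top r+\EE\log\frac{\det\nabla H_I(Z)}{\det M}\leq\big(\tfrac12+\theta\big)\EE\|r\|^2+\EE L .
\end{equation}

\medskip\noindent\emph{Step 3: the determinant.}
We have $\nabla H_I(Z)=\frac12(M+\Id-Q)$. Let $Q_0=\frac12(Q+Q^\top)$, whose eigenvalues lie in $[-1,1]$, and $N=\Id-Q_0\succeq0$. If $A\succ0$ and $K$ is skew-symmetric, then $\det(A+K)\geq\det A$, because the eigenvalues of $A^{-1/2}KA^{-1/2}$ are zero or come in conjugate imaginary pairs. Together with $M^{-1}\succeq\Id$, this gives
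\begin{align*}
\frac{\det\nabla H_I(Z)}{\det M}&\geq\frac{\det\big(\frac12(M+N)\big)}{\det M}=\det\Big(\frac{\Id+N^{1/2}M^{-1}N^{1/2}}2\Big)\\
&\geq\det\Big(\frac{\Id+N}2\Big)=\det\big(\Id-\tfrac12Q_0\big).
\end{align*}
Since $\log(1-u)\geq-u-u^2$ for $|u|\leq\frac12$, and $\EE\tr Q=\EE\,Z^\top h$, we obtain
\begin{equation}
\label{eq:det}
\EE\log\frac{\det\nabla H_I(Z)}{\det M}\geq-\tfrac12\EE\,Z^\top h-\tfrac14\EE\|Q\|_{\rm F}^2 .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Write $D=D(\pi)$ and $\bar R=\sum_i\pi_iR(f_{j(i)},w_i)$. Lemma~\ref{lem:half} gives $\EE\,Z^\top r=\frac14D+\frac12\EE\,Z^\top h$. When this and \eqref{eq:det} are inserted in \eqref{eq:jensen}, the terms $\EE\,Z^\top h$ cancel, and
$$D\leq\big(\tfrac12+\theta\big)\EE\|a+h\|^2+\EE\|Q\|_{\rm F}^2+4\,\EE L .$$
Now $\frac12+\theta\leq0.677$ and $\|a+h\|^2\leq\frac65\|a\|^2+6\|h\|^2$, while $\EE\|h\|^2+\EE\|Q\|^2_{\rm F}\leq2\bar R$ by Lemma~\ref{lem:smooth}. Therefore $0.1876\,D\leq8.124\,\bar R+4\,\EE L$, which implies $D\leq44\bar R+22\,\EE L$.
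\end{proof}

\section{A characterization of attainable risks}
\label{sec:char}

A minimax argument now removes the prior. It shows that the transport complexity determines, up to a constant, which functions can bound the risk of a convex estimator.

\begin{theorem}[Attainable risks]
\label{thm:char}
Let $b:\RR^d\to[0,+\infty]$.

(a) If $D(\pi)\leq\int b\,d\pi$ for all finitely supported $\pi$, then there is a convex penalty $\Omega$ with $R(\prox_\Omega,w)+\df(\prox_\Omega,w)\leq14\,b(w)$ for all $w$.

(b) If a nonexpansive estimator satisfies $R(f,w)\leq b(w)$ for all $w$, then $D(\pi)\leq44\int b\,d\pi$ for all finitely supported $\pi$.
\end{theorem}
\begin{proof}
Statement (b) is Proposition~\ref{prop:lower} with one estimator and $L=0$.

For (a), we may assume that $b(w_0)<\infty$ for some $w_0$. By Moreau's theorem, the set $\mathcal P$ of proximal operators is convex and closed under locally uniform convergence. For each $w$ with $b(w)<\infty$, the function
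$$G_w(P)=R(P,w)+\df(P,w)-14\,b(w)$$
is convex on $\mathcal P$, and continuous by dominated convergence.

Fix $\eta>0$ and distinct points $w_1,\dots,w_m$ at which $b$ is finite. The set
$$\mathcal C=\{u\in\RR^m\;:\;\exists P\in\mathcal P,\ \forall i,\ u_i\geq G_{w_i}(P)\}$$
is convex and stable under addition of nonnegative vectors. If it did not contain $(\eta,\dots,\eta)$, a separating hyperplane would give a probability vector $(\pi_i)$ with $\sum_i\pi_iG_{w_i}(P)\geq\eta$ for all $P\in\mathcal P$. This contradicts Proposition~\ref{prop:upper}, applied after discarding the points of zero mass.

The closed sets $\{P\in\mathcal P:G_w(P)\leq\eta\}$, for $\eta>0$ and $b(w)<\infty$, thus have the finite intersection property. On $\{G_{w_0}\leq1\}$ we have $\|P(w_0)-w_0\|\leq\sqrt{14b(w_0)+1}+\sqrt d$, so this set is compact by the Arzel\`a--Ascoli theorem. All the sets therefore have a common element, which is the required proximal operator.
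\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b(w)=44\inf_j\{R(f_j,w)+L_j\}$. Given $\pi$, choose $j(i)$ to approach this infimum at $w_i$. Since $L_j\geq0$, Proposition~\ref{prop:lower} gives $D(\pi)\leq\int b\,d\pi$. Theorem~\ref{thm:char}(a) applies, and $14\times44=616$.
\end{proof}

Taking $b$ constant on a set and infinite elsewhere gives a minimax statement.

\begin{corollary}
For a nonempty set $\Theta\subset\RR^d$, let $D(\Theta)$ be the supremum of $D(\pi)$ over finitely supported priors on $\Theta$. Then
$$\frac{D(\Theta)}{44}\leq\inf_{f\ \mathrm{nonexpansive}}\ \sup_{w\in\Theta}R(f,w)\leq\inf_{\Omega\ \mathrm{convex}}\ \sup_{w\in\Theta}R(\prox_\Omega,w)\leq14\,D(\Theta).$$
\end{corollary}

\section{The case of linear regression}
\label{sec:reg}

We now observe $y=Xw+\sigma\varepsilon$, where $X\in\RR^{n\times d}$ and $\varepsilon$ is standard Gaussian in $\RR^n$.

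\subsection{Arbitrary fixed designs}

For a convex penalty $\Omega$, let $\hat w_\Omega$ denote any minimizer of $\frac12\|y-Xv\|^2+\Omega(v)$. We call $\Omega$ \emph{solvable} if a minimizer exists for every $y$.

\begin{corollary}[Prediction]
Fix $X$ and $\sigma>0$. Let $(\Omega_j)$ be solvable convex penalties and let $\sum_je^{-L_j}\leq1$. There is a solvable convex penalty $\Omega$ such that, for all $w$,
$$\EE\|X\hat w_\Omega-Xw\|^2\leq616\,\inf_j\big\{\EE\|X\hat w_{\Omega_j}-Xw\|^2+\sigma^2L_j\big\}.$$
\end{corollary}
\begin{proof}
By rescaling, assume $\sigma=1$. Let $v,v'$ be minimizers for $\Omega_j$ and the responses $y,y'$. Monotonicity of $\partial\Omega_j$ gives $\|X(v-v')\|^2\leq(y-y')^\top X(v-v')$. So $X\hat w_{\Omega_j}$ is a nonexpansive function $f_j$ of the projection of $y$ on the range $E$ of $X$. That projection is $Xw$ plus a standard Gaussian vector of $E$. Apply Theorem~\ref{thm:main} in $E$ to obtain a penalty $\widetilde\Omega$, and set $\Omega(v)=\widetilde\Omega(Xv)$.
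\end{proof}

No restricted eigenvalue or irrepresentability condition is involved.

\subsection{Gaussian designs}

The previous penalty depends on $X$. For Gaussian designs, the penalty of Theorem~\ref{thm:main} can be used directly, and this is where the bound on its degrees of freedom is needed. We choose the unit of $w$ so that $\sigma^2=n$. In other units, the squared error below is multiplied by $\sigma^2/n$.

\begin{theorem}[Estimation]
\label{thm:gauss}
Let $\Omega$ and $B$ be as in Theorem~\ref{thm:main}. Let $X$ have independent standard Gaussian entries, independent of $\varepsilon$, and let $\sigma^2=n$. For any $w$ and $t\geq1$, if $n\geq900\,(B(w)+t)$, then with probability at least $1-4e^{-t}$ the problem
$$\min_{v\in\RR^d}\ \frac1{2n}\|y-Xv\|^2+3\,\Omega(v)$$
has a solution, and every solution $\hat w$ satisfies $\|\hat w-w\|\leq141\sqrt{B(w)+t}$.
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. The denoising risk of any nonexpansive map thus bounds both the sample size and the error of a convex regression method.

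\subsection{Positively homogeneous penalties}

\citet{ob} require their regularizers to be positively homogeneous. This can be arranged when the reference estimators perform well along rays. Let $\Omega_h$ be the support function of the set of all subgradients of $\Omega$, and let $B_h(w)=\liminf_{\tau\to\infty}B(\tau w)$.

\begin{proposition}[Homogeneous surrogate]
\label{prop:hom}
The function $\Omega_h$ is a positively homogeneous convex penalty, and $\EE\dist^2(Z,\partial\Omega_h(w))\leq B_h(w)$ for all $w$. Consequently:

(a) for all $\sigma>0$, $\EE\|\prox_{\sigma\Omega_h}(w+\sigma Z)-w\|^2\leq\sigma^2B_h(w)$;

(b) if $X$ has independent standard Gaussian entries and $\sqrt{n-1}>\sqrt{B_h(w)}+\sqrt{2t}$, then with probability at least $1-e^{-t}$, $w$ is the unique minimizer of $\Omega_h(v)$ subject to $Xv=Xw$.
\end{proposition}

The proof is in Appendix~\ref{app:hom}. For instance, if $\sum_Ae^{-F(A)}\leq1$, the coordinate projections give $B_h(w)\leq616\,(|A|+F(A))$ for every $A\supset\supp(w)$. For the pairs of Example~\ref{ex:pairs}, this is of order $\log d$.

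\section{Limits of convex surrogates}
\label{sec:limits}

Two features of Theorem~\ref{thm:main} cannot be removed. The first is the value of the Lipschitz constant.

\begin{proposition}
For every $\eta>0$, there are a set $\Theta\subset\RR$ and a $(1+\eta)$-Lipschitz estimator with risk at most $\eta$ on $\Theta$, such that every nonexpansive estimator has maximal risk at least $1$ on $\Theta$.
\end{proposition}
\begin{proof}
Choose $r>0$ with $(1+\eta)^2\,\EE(|Z|-r)_+^2\leq\eta$, then $K>2r$ with $K/(K-2r)\leq1+\eta$, and let $\Theta=K\mathbb Z$. Consider the continuous function that equals $w$ on $[w-r,w+r]$ for each $w\in\Theta$ and is affine in between. It is $(1+\eta)$-Lipschitz, and its error at $w\in\Theta$ is at most $(1+\eta)(|Z|-r)_+$.

If $f$ is nonexpansive, $\Id-f$ is nondecreasing and has a limit $\ell\in(-\infty,+\infty]$ at $+\infty$. The error $f(w+Z)-w$ tends to $Z-\ell$ as $w\to+\infty$, and Fatou's lemma gives $\liminf R(f,w)\geq1$.
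\end{proof}

The second is the presence of a multiplicative constant. Exponential weights aggregate projections with leading constant one \citep{leung}. For convex penalties, the leading constant is at least two.

\begin{proposition}
\label{prop:two}
Let $\RR^d$ be the sum of $N$ orthogonal subspaces of dimension $k$. Every nonexpansive estimator has maximal risk at least $4k/(\sqrt2+N^{-1/2})^2$ on their union.
\end{proposition}

The proof is in Appendix~\ref{app:two}. Each projection has risk $k$ on its own subspace and can be given the code length $\log N$. Letting $k$ and then $N$ tend to infinity shows that a general bound $C_1R(f_j,w)+C_2L_j$ requires $C_1\geq2$, whatever the value of $C_2$.

\section{Conclusion}

We have shown that a combinatorial penalty and any family of continuous convex regularizers can be merged into one convex penalty that satisfies the oracle inequality of the two-part code. The same holds when the regularizers are replaced by arbitrary nonexpansive estimators. Up to a universal constant, the risks that convex penalties can attain are those that nonexpansive maps can attain, and the transport complexity describes them.

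Several questions remain open. The best leading constant lies between $2$ and $616$, and for a single estimator we do not know whether it exceeds one. The penalty $\Omega_\pi$ is explicit, but the penalty of Theorem~\ref{thm:main} is obtained by a minimax argument, and it would be useful to identify families for which it can be computed efficiently. Finally, the proof relies on Gaussian noise and on the squared loss; other noise models and support recovery are not covered.

\appendix

\section{Proof of Theorem~\ref{thm:gauss} (Estimation)}
\label{app:gauss}

We use the theorem of \citet{gordon} in the following form \citep[see also][]{chandra}. If $U$ is a nonempty set of unit vectors and $X\in\RR^{n\times d}$ has independent standard Gaussian entries, then, with probability at least $1-e^{-t}$,
\begin{equation}
\label{eq:gordon}
\inf_{u\in U}\|Xu\|\geq\sqrt{n-1}-\EE\sup_{u\in U}Z^\top u-\sqrt{2t}.
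\end{equation}

\begin{proof}
Let $\beta=\sqrt{B(w)+t}\geq1$ and $\rho=140\beta$.

\medskip\noindent\emph{A reference point.}
Let $e=\prox_\Omega(w+Z)-w$, $\bar e=\EE e$ and $\bar w=w+\bar e$. By \eqref{eq:main}, $\|\bar e\|\leq\EE\|e\|\leq\beta$ and $\EE\,Z^\top e\leq\beta^2$. The variable $\Omega(w+e)$ is integrable: it is the Moreau envelope of $\Omega$ at $w+Z$, which grows at most quadratically, minus $\frac12\|Z-e\|^2$. By Jensen's inequality, $\Omega(\bar w)\leq\EE\,\Omega(w+e)<\infty$.

Set $\Gamma(u)=\Omega(\bar w+u)-\Omega(\bar w)$ and $\chi(z)=\sup_{\|u\|\leq\rho}\{z^\top u-\Gamma(u)\}$. Since $Z-e\in\partial\Omega(w+e)$, we have for all $u$
$$\Gamma(u)\geq(Z-e)^\top u-\delta,\qquad\text{where }\ \delta=\Omega(\bar w)-\Omega(w+e)+(Z-e)^\top(e-\bar e).$$
Moreover $\EE\,\delta\leq\EE\,Z^\top e-\EE\|e-\bar e\|^2\leq\beta^2$. Hence $\EE\,\chi(Z)\leq\rho\beta+\beta^2\leq2\rho\beta$. The function $\chi$ is convex, so $\chi(0)\leq2\rho\beta$, that is,
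\begin{equation}
\label{eq:gammalow}
\Gamma(u)\geq-2\rho\beta\qquad\text{for }\|u\|\leq\rho.
\end{equation}
Let $U=\{u:\|u\|=\rho,\ \Gamma(u)\leq10\rho\beta\}$. If $U$ is nonempty, then $\EE\sup_{u\in U}Z^\top u\leq12\rho\beta$.

\medskip\noindent\emph{Four events.}
Let $\alpha=\|\varepsilon\|/\sqrt n$ and $z=X^\top\varepsilon/\|\varepsilon\|$, which is standard Gaussian in $\RR^d$. Each of the following holds with probability at least $1-e^{-t}$:
$$\alpha\leq2,\qquad\|X\bar e\|\leq2\beta\sqrt n,\qquad\chi(z)\leq4\rho\beta,\qquad\forall u\in U,\ \|Xu\|\geq\tfrac12\rho\sqrt n .$$
The first three follow from Gaussian concentration, since $n\geq2t$ and $\chi$ is $\rho$-Lipschitz. The last follows from \eqref{eq:gordon} and $1+12\beta+\sqrt{2t}\leq15\beta\leq\frac12\sqrt n$. Assume that all four hold.

\medskip\noindent\emph{Localization.}
Suppose that for some $u$ with $\|u\|=\rho$, the objective at $\bar w+u$ is at most its value at $\bar w$. Expanding the squares gives
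$$\frac1{2n}\|X(\bar e+u)\|^2-\frac1{2n}\|X\bar e\|^2-\alpha z^\top u+3\,\Gamma(u)\leq0,$$
and therefore
$$\frac1{2n}\|X(\bar e+u)\|^2+(3-\alpha)\Gamma(u)\leq\alpha\chi(z)+2\beta^2\leq10\rho\beta .$$
Since $1\leq3-\alpha\leq3$, we deduce that $u\in U$ and, by \eqref{eq:gammalow}, that $\frac1n\|X(\bar e+u)\|^2\leq32\rho\beta=4480\beta^2$. But $u\in U$ implies $\frac1n\|X(\bar e+u)\|^2\geq(\frac12\rho-2\beta)^2=4624\beta^2$, a contradiction.

The objective is closed and convex, and it is strictly larger on the sphere of radius $\rho$ around $\bar w$ than at $\bar w$. Its minimum is thus attained, and only inside that sphere. Finally, $\|\hat w-w\|\leq\rho+\|\bar e\|\leq141\beta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:hom} (Homogeneous surrogate)}
\label{app:hom}

\begin{proof}
Let $K$ be the closed convex hull of all subgradients of $\Omega$. Then $\Omega_h$ is the support function of $K$, and $\partial\Omega_h(w)$ is the set of maximizers of $s\mapsto w^\top s$ over $K$. We may assume $B_h(w)<\infty$. Choose $\tau_k\to\infty$ with $B(\tau_kw)\to B_h(w)$, and let $e_k=\prox_\Omega(\tau_kw+Z)-\tau_kw$. By Fatou's lemma, $\EE\liminf_k\|e_k\|^2\leq B_h(w)$.

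For almost every $Z$, a subsequence of $(e_k)$ therefore converges to a vector $e$ with $\|e\|=\liminf_k\|e_k\|$. Since $Z-e_k\in\partial\Omega(\tau_kw+e_k)$, we have $Z-e\in K$. For any $x$ and any $s\in\partial\Omega(x)$, monotonicity gives
$$(Z-e_k-s)^\top(\tau_kw+e_k-x)\geq0 .$$
Dividing by $\tau_k$ and passing to the limit, we get $w^\top(Z-e)\geq w^\top s$. Hence $Z-e\in\partial\Omega_h(w)$, which proves the first claim.

The two consequences are standard \citep{oymak,chandra,almt}. For (a), $\prox_{\sigma\Omega_h}$ is nonexpansive and maps $w+\sigma s$ to $w$ for every $s\in\partial\Omega_h(w)$. For (b), let $U$ be the set of unit vectors $u$ with $s^\top u\leq0$ for all $s\in\partial\Omega_h(w)$. If $v\neq w$ and $\Omega_h(v)\leq\Omega_h(w)$, then $(v-w)/\|v-w\|\in U$. For $u\in U$ we have $Z^\top u\leq\dist(Z,\partial\Omega_h(w))$, so by \eqref{eq:gordon} the kernel of $X$ misses $U$ with probability at least $1-e^{-t}$.
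\end{proof}

\section{Proof of Proposition~\ref{prop:two}}
\label{app:two}

\begin{proof}
Let $f$ be nonexpansive with risk at most $r<\infty$ on the union, and let $\Phi=\Id-f$. Let $Z'$ be an independent copy of $Z$, and let $Z_j,Z'_j$ denote the projections of $Z,Z'$ on the $j$th subspace. For $\tau>0$, set
$$Y^j=\tau Z'_j+Z,\qquad e^j=f(Y^j)-\tau Z'_j=Z-\Phi(Y^j).$$
Then $\EE\|e^j\|^2\leq r$ and $\EE\|f(Z')\|^2\leq r$. In particular $\Phi(Y^j)$ is bounded in $L^2$, uniformly in $\tau$.

Since $\Phi$ is monotone, $(\Phi(Y^j)-\Phi(Z'))^\top(\tau Z'_j+Z-Z')\geq0$. Dividing by $\tau$ and taking expectations gives, as $\tau\to\infty$,
$$\EE\,\Phi(Y^j)^\top Z'_j\geq k-\EE f(Z')^\top Z'_j-o(1).$$
The vector $Z_j-Z'_j/\tau$ is independent of $Y^j$, so $\EE\,\Phi(Y^j)^\top Z_j=o(1)$. By the Cauchy--Schwarz inequality,
$$\sqrt{2kr}\geq\EE\,(e^j)^\top(Z_j-Z'_j)\geq2k-\EE f(Z')^\top Z'_j-o(1).$$
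We let $\tau\to\infty$, average over $j$, and use $\EE f(Z')^\top Z'\leq\sqrt{rNk}$. This gives $\sqrt{2kr}\geq2k-\sqrt{rk/N}$, that is, $r\geq4k/(\sqrt2+N^{-1/2})^2$.
\end{proof}

\end{document}
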